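# From Two Layers to Any Depth: When Do Covariance and the Rate Sum Identify a Response?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary covariance cannot fix the overall speed of a linear stochastic network, and it may leave relative speeds open as well. On which graphs does one more number, the sum of the decay rates, close the gap? For Ornstein–Uhlenbeck networks with unknown diagonal diffusion, exact answers were known for complete two-layer graphs and for one sparse two-layer family. We answer the question for every acyclic graph without triangles. This class contains all two-layer graphs, all layered networks of any depth and sparsity, and all polytrees. A combinatorial formula, computable in deterministic polynomial time, gives the generic dimension of the set of compatible drifts. If this dimension is zero, every response is identified. If it is positive, no response along a directed path is identified at a prescribed horizon. Once triangles are allowed, deciding identification is equivalent to symbolic determinant identity testing, even when directed paths have at most two edges.

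## 1 Introduction

A signaling cascade carries a disturbance through several intermediate species, each interacting with only a few others. Destructive assays show how these species covary at equilibrium. An experimenter planning a pulse wants to know how strongly a chosen downstream species will react after a given delay. Graphical continuous Lyapunov models relate the two questions through a drift matrix with a known zero pattern (Varando & Hansen, 2020).

When the noise intensities are unknown, covariance determines the drift at best up to a time scale. Anonymous (2026) supplies that scale through the sum of the decay rates and finds a sharp boundary for complete two-layer networks. With $n_1$ roots and $n_2\ge3$ leaves, responses are generically identified exactly when $n_1\le\binom{n_2-1}{2}$. That paper also settles two-layer graphs with one universal root and further roots of degree two. Other two-layer graphs are left open, as is a boundary for deeper networks.

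We determine the boundary for all acyclic graphs in which no three nodes are pairwise adjacent. The paper has three results:

1. **An exact dimension formula at every depth.** We compute the generic dimension of the compatible drifts from the graph alone, in deterministic polynomial time (Theorem 1).
2. **An all-or-nothing law for responses.** Generically, either the drift is identified or every response along a directed path is ambiguous (Theorem 2). Theorems 1 and 2 contain the complete two-layer boundary as a special case.
3. **A barrier for graphs with triangles.** For general acyclic graphs, deciding identification is equivalent to testing whether a symbolic determinant vanishes (Theorem 4).

## 2 Related Work

**Identification from equilibrium.** With known diffusion, Dettling et al. (2023) prove identifiability for graphs without two-cycles. Garcez Vicente & Salehkaleybar (2026) give sufficient conditions in the presence of two-cycles, and Améndola et al. (2025) characterize equivalent acyclic models. With unknown diagonal diffusion, van Seeventer & Salehkaleybar (2026) study edge signs. Recovery up to scale has been obtained from higher cumulants (Recke & Hansen, 2026) and from interventions (Salehkaleybar, 2026). The closest work is Anonymous (2026). We take from it the problem, the linear description of compatible drifts, and the equation for two leaves with common roots.

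**Generic rank and rigidity.** The minimum over partitions in our formula comes from Lovász (1977), whose theorem Lovász & Yemini (1982) applied to planar rigidity. Raz & Wigderson (2019) give a modern account. That theorem concerns rows chosen freely from subspaces. Lyapunov rows share their parameters, and our main task is to show that they nevertheless reach the same rank. We borrow three devices from rigidity theory: Henneberg's addition of one node at a time, the doubling of a constraint (Lovász & Yemini, 1982), and the search for a realization in the kernel of a generic matrix (Whiteley, 1989).

**Symbolic determinants.** The identity testing problem of Edmonds (1967) has a fast randomized algorithm. A deterministic polynomial algorithm would imply new circuit lower bounds (Kabanets & Impagliazzo, 2004). Our reduction uses auxiliary unknowns in the manner of Valiant (1979), and its central equation has the form of a bipartite rigidity constraint (Kalai et al., 2016).

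## 3 Setting

Let $G$ be a known directed acyclic graph (DAG) on $n$ nodes, and let

$$dX_t=AX_t\,dt+Q^{1/2}dW_t,\qquad A\Sigma+\Sigma A^\top+Q=0. \tag{1}$$

Here $A_{uu}=-r_u<0$, $A_{vu}=b_{vu}$ for each edge $u\to v$, and all other entries vanish. The matrix $Q$ is positive diagonal and unknown. We observe $\Sigma$ and $T=\sum_u r_u$, and write $\mathcal F_G(\Sigma,T)$ for the set of compatible drifts. The response $g_{k\to i}(H)=e_i^\top e^{AH}e_k$ is *identified* if it is constant on this set.

Rescaling coordinates by their observed standard deviations, we may assume $\Sigma_{uu}=1$. The off-diagonal part of (1) becomes the recursion

$$(r_u+r_v)\Sigma_{uv}=\sum_{w\to u}b_{uw}\Sigma_{wv}+\sum_{w\to v}b_{vw}\Sigma_{wu}\qquad(u\ne v), \tag{2}$$

and the diagonal part defines $Q$. The parameters $(r,b)$ range over an open set, which for each $r>0$ contains all small $b$. A statement holds *generically* if it holds outside a closed null set.

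Competing rates $y$ and weights $c$ must solve the linear system

$$(y_u+y_v)\Sigma_{uv}=\sum_{w\to u}c_{uw}\Sigma_{wv}+\sum_{w\to v}c_{vw}\Sigma_{wu}\qquad(u\ne v). \tag{3}$$

The equations for adjacent pairs determine $c$ from $y$ in topological order, because the covariance matrix of each parent set is invertible. We therefore regard the solution space $\mathcal V$ as a subspace of $\mathbb R^n$. It contains $r$, and positivity is an open condition, so

$$\dim\mathcal F_G(\Sigma,T)=\dim\mathcal V-1. \tag{4}$$

The remaining nontrivial equations belong to *open pairs*: nonadjacent nodes with a common ancestor, where each node counts as its own ancestor. Angle brackets denote linear span, and $\parallel$ denotes proportionality.

## 4 Method

We first reduce the interior of the graph to a few degrees of freedom. We then count the independent constraints that couple these at the sinks.

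### 4.1 Identifying Responses in Triangle-Free Networks

Let $G$ be triangle-free. Delete the sinks (nodes without children), and call the connected components of what remains *blocks*. For a block $B$, let $N(B)$ be its adjacent sinks and put $\bar B=B\cup N(B)$. We call $B$

- *simple* if $|B|=1$;
- *flexible* if $|B|\ge2$ and exactly $|\bar B|-2$ open pairs have an endpoint in $B$;
- *rigid* otherwise.

A node of $B$ with no child in $B$ is a *terminal*. A flexible block is *anchored at the sink $i$* if $i$ is the only child of each of its terminals.

Introduce a variable $d_j$ for each sink and a variable $z_B$ for each block. For flexible $B$, let $z'_B$ mean $d_i$ if $B$ is anchored at $i$, and a new variable otherwise. Let $\nu(G)$ be the number of variables. Put $L_B=\langle z_B,z'_B\rangle$ for flexible blocks and $L_B=\langle z_B\rangle$ for the others. Assign distinct primes $\pi_u$ to the nodes, say the first $n$ primes.

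The constraint set $\mathcal E$ has two kinds of element, each carrying a space of linear forms.

- There is a *link* $(B,j)$ for each nonsimple block $B$ and each $j\in N(B)$ other than its anchor. Its space is
$$W_{B,j}=\begin{cases}\langle d_j+z_B,\ z_B-\pi_uz'_B\rangle&\text{if $B$ is flexible and $u$ is the only parent of $j$ in $B$},\\ \langle d_j\rangle+L_B&\text{otherwise.}\end{cases}$$
- There is a *pair* $\{i,j\}$ for any two sinks with a common ancestor. Its space is $W_{ij}=\langle d_i+d_j\rangle+\sum_BL_B$, summed over the blocks that contain such an ancestor.

Write $W(F)=\sum_{e\in F}W_e$ and define

$$\rho(G)=\min\Big\{|F_0|+\sum_{s=1}^{q}\big(\dim W(F_s)-1\big)\Big\}. \tag{5}$$

The minimum runs over partitions $\mathcal E=F_0\sqcup F_1\sqcup\dots\sqcup F_q$ with $q\ge0$ and $F_1,\dots,F_q$ nonempty.

**Theorem 1 (Trace boundary for triangle-free networks).** *For every triangle-free DAG, generically,*

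$$\dim\mathcal F_G(\Sigma,T)=D(G):=\nu(G)-1-\rho(G). \tag{6}$$

*The number $D(G)$ is computable in deterministic polynomial time.*

The subtracted ones in (5) reflect time scale: no group of covariance constraints can fix the scale of the variables it involves. The proof is in Appendices A.1–A.4.

**Theorem 2 (All responses or none).** *Let $G$ be a triangle-free DAG. If $D(G)=0$, then $(\Sigma,T)$ generically identifies the drift and every response. If $D(G)>0$, then $g_{k\to i}(H)$ is generically not identified, for every fixed $H>0$ and all $k\ne i$ joined by a directed path from $k$ to $i$.*

Thus ambiguity anywhere in the graph affects every such response, because the only available scale is a sum over all nodes. Appendix A.5 gives the proof.

**Corollary 3 (Three families).**

1. *For any two-layer graph, $\nu(G)=n$, and $\mathcal E$ consists of the leaf pairs with a common parent. Moreover $\dim W(F)=v(F)-\beta(F)+p(F)$. Here $v(F)$ and $\beta(F)$ count the vertices and bipartite components of the graph formed by the pairs in $F$, and $p(F)$ counts the roots adjacent to both ends of some pair in $F$.*
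2. *Take layers of widths $n_1,\dots,n_L$ with all edges between consecutive layers. For $L=2$, $D(G)=0$ exactly when $n_1\le\binom{n_2-1}{2}$. For $L\ge3$, $D(G)=0$ unless $L=3$, $n_2\le2$ and $n_3=1$, in which case $D(G)=1$.*
3. *For a polytree (an oriented tree), $D(G)$ counts two kinds of block: simple blocks with at most two children, and blocks for which $G[\bar B]$ consists only of edges $k_1,\dots,k_s\to l\to i$ with $s\ge1$.*

The case $L=2$ of part 2 is the boundary of Anonymous (2026). The corollary is proved in Appendix A.6.

### 4.2 Graphs with Triangles

*Symbolic determinant identity testing* asks whether a square matrix $M(t)$, whose entries are affine in $t$ with integer coefficients, is nonsingular over $\mathbb Q(t)$.

**Theorem 4 (Arbitrary DAGs encode symbolic matrices).** *From $M(t)$ one can construct, in polynomial time, a DAG whose generic $\dim\mathcal F_G(\Sigma,T)$ equals the corank of $M(t)$. Its directed paths have at most two edges, and all but four of its nodes are sources or sinks. Conversely, generic identification of the drift on any DAG reduces in polynomial time to symbolic nonsingularity.*

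A deterministic polynomial-time criterion for all DAGs would therefore solve Edmonds' problem. The proof is in Appendix B.

## 5 Examples

**Does depth help?** Three roots fully connected to two leaves give $D=3$. Adding a third layer with one node gives $D=1$, and a third layer with two nodes gives $D=0$. From four layers on, complete layered networks are identified whatever their widths.

**Is it enough to count equations?** Take edges $k\to l$ and $k'\to l'$, and connect both $l$ and $l'$ to three sinks. For each pair of sinks, add a source with exactly those children. There are ten rates and nine open pairs, which suggests identification up to scale. However, $\nu=10$, and the spaces of the six links span only six dimensions. Placing the links in $F_1$ and the three pairs in $F_0$ gives $\rho\le8$. By Theorem 2, every response along a directed path is generically ambiguous.

## 6 Conclusion

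On triangle-free acyclic graphs, one efficiently computable integer decides whether covariance and the rate sum identify transient responses. With triangles, the same decision is as hard as testing an arbitrary symbolic determinant.

**Limitations.** The results are generic population statements for a known, fully observed graph with diagonal diffusion. They give no sample sizes and do not treat the full anonymous spectrum. All results are proved analytically, and no numerical experiments were run.

## References

C. Améndola, T. Boege, B. Hollering, and P. Misra. Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985, 2025.

Anonymous. From covariance to response: What is identifiable, and what should we measure? Submitted to ICLR 2027, 2026.

P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.*, 44:1799–1821, 2023.

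J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards*, 71B:241–245, 1967.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pp. 69–87, 1970.

A. L. Garcez Vicente and S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310, 2026.

V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Comput. Complexity*, 13:1–46, 2004.

G. Kalai, E. Nevo, and I. Novik. Bipartite rigidity. *Trans. Amer. Math. Soc.*, 368:5515–5545, 2016.

L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pp. 45–86, 1977.

L. Lovász and Y. Yemini. On generic rigidity in the plane. *SIAM J. Algebraic Discrete Methods*, 3:91–98, 1982.

R. Rado. A theorem on independence relations. *Quart. J. Math.*, 13:83–89, 1942.

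O. E. Raz and A. Wigderson. Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423, 2019.

C. O. Recke and N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.

S. Salehkaleybar. One intervention per component is enough: Towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955, 2026.

L. G. Valiant. Completeness classes in algebra. In *STOC*, pp. 249–261, 1979.

G. van Seeventer and S. Salehkaleybar. Sign identifiability of causal effects in stationary stochastic dynamical systems. arXiv:2603.08311, 2026.

G. Varando and N. R. Hansen. Graphical continuous Lyapunov models. In *UAI*, pp. 989–998, 2020.

W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.*, 4:75–95, 1989.

## A Structural identification proofs

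Throughout this appendix $G$ is triangle-free, and "sink" means a sink of $G$. We use two published results.

**Rado's theorem (Rado, 1942).** Finitely many sets of vectors have linearly independent representatives if and only if, for each $m$, any $m$ of the sets together span dimension at least $m$.

**Lovász's theorem (Lovász, 1977; see Raz & Wigderson, 2019, Theorems 1.7 and 5.2 and Section 7).** Let $W_e$ be finitely many nonzero spaces of linear forms on a finite-dimensional real space $Z$. Let $\theta^\perp$ denote the forms vanishing at $\theta$. For generic $\theta\in Z$, the largest rank of a choice of one form from each $W_e\cap\theta^\perp$ is the minimum in (5).

### A.1 Local systems and weak coupling

For a node set $U$, define covariances by (2) inside the induced graph $G[U]$. Let $\mathcal V(U)$ be the solution space of its equations (3), **with pairs of two sinks omitted**, and let $\delta(U)$ be its generic dimension. Then $\delta(U)\ge1$, and $\delta(U)$ is at least $|U|$ minus the number of retained open pairs. The equations of $G$ with an endpoint in a block $B$ are exactly those defining $\mathcal V(\bar B)$.

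Recursion (2) is triangular, and sink pairs never occur on its right side. Differentiating it shows that $(y,c)$ solves the retained equations exactly when all retained covariances have zero derivative in the direction $(y,c)$. The same holds if some or all sink pairs are retained.

Write $x_{uv}=\Sigma_{uv}$ for adjacent nodes. Since $b_{vu}=(r_u+r_v)x_{uv}+O(|x|^2)$, the pairs $(r,x)$ are analytic coordinates near $b=0$. There $\mathcal V(U)$ is the common kernel of the $r$-gradients of $\Sigma_{uv}(r,x)$ over retained open pairs. By (2), for nonadjacent $u,v$,

$$\Sigma_{uv}=\sum_wx_{uw}x_{wv}f_{uwv}(r)+O(|x|^3),\qquad f_{uwv}=\begin{cases}\dfrac{r_w+r_v}{r_u+r_v},&u\to w\to v,\\[2mm] 1+\dfrac{2r_w}{r_u+r_v},&u\leftarrow w\to v.\end{cases}$$

Here $w$ runs over common neighbors, $f_{vwu}=f_{uwv}$, and colliders $u\to w\leftarrow v$ contribute zero. Put $p_u=(r_u,y_u)\in\mathbb R^2$. In the two cases, the derivative of $f_{uwv}$ along $y$ vanishes exactly when

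$$\frac{y_u+y_v}{r_u+r_v}=\frac{y_w+y_v}{r_w+r_v},\quad\text{that is, $p_u,p_w,-p_v$ are collinear;} \tag{P}$$

$$\frac{y_u+y_v}{r_u+r_v}=\frac{y_w}{r_w},\quad\text{that is, }p_u+p_v\parallel p_w. \tag{F}$$

Rank is lower semicontinuous, so limits of rescaled gradients bound $\delta(U)$ from above. If the limit has full row rank, the kernels converge as well.

**Lemma 5 (Extension).** *Let $|B|\ge2$. If $U\subseteq\bar B$ contains an edge, then $\delta(\bar B)\le\delta(U)$. Generically, no nonzero vector of $\mathcal V(\bar B)$ vanishes at both ends of an edge. In particular $\delta(\bar B)\le2$.*

*Proof.* Call $v\in\bar B\setminus U$ *attachable* if there is a noncollider path $v-u-w$ with $u,w\in U$ and with $v,w$ not both sinks. As $G$ is triangle-free, $\{v,w\}$ is then a retained open pair.

Set $x_{uv}=t$, and set $x=0$ on the other edges at $v$. At $t=0$, covariances inside $U$ are those of $G[U]$ and do not involve $r_v$. The quotient $\Sigma_{vw}/t$ extends analytically to $t=0$. Its value there is $x_{uw}f_{vuw}+O(|x|^2)$, which does depend on $r_v$. So attaching $v$ adds one column and raises the generic rank by at least one. This remains true if we append the two coordinate rows of a fixed edge in $U$. Both claims therefore follow once repeated attachment is shown to reach $\bar B$.

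If the initial edge is $u\to j$ with $j$ a sink, attach a neighbor of $u$ in $B$. Now suppose that $u\in B$ and one of its neighbors in $B$ are present. Every child of $u$ can be attached using that neighbor. Since $u$ has a child, every parent of $u$ can then be attached too. As $B$ is connected, we reach all of $\bar B$. □

**Lemma 6 (Rigid patterns).** *With all pairs retained, each of the following graphs has generic solution space $\mathbb Rr$:*

*(a) $1\to2\to3\to4$;*
*(b) $j\leftarrow k\to l\to i$;*
*(c) one node with three children;*
*(d) $k\to l\to i,j$;*
*(e) $k,k'\to l\to i,j$.*

*In (e), the pair $\{i,j\}$ is not needed.*

*Proof.* (a) The leading coefficient of $\Sigma_{14}$ is $f_{123}(r_3+r_4)/(r_1+r_4)$. Together with (P), it makes the triples $(p_1,p_2,-p_3)$, $(p_2,p_3,-p_4)$ and $(p_1,p_3,-p_4)$ collinear. The line through $p_3$ and $-p_4$ thus contains $p_1$ and $p_2$. If $r_1\ne r_2$, it also contains $-p_3$, and hence the origin. So $y\parallel r$.

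(b) The leading coefficient of $\Sigma_{ij}$ is
$$\frac{(r_i+r_l)f_{lkj}+(r_j+r_k)f_{kli}}{r_i+r_j}.$$
Take $r=\mathbf1$, and subtract a multiple of $r$ so that $y_k=0$. Then (P) gives $y_l=0$ and (F) gives $y_j=0$. The displayed coefficient has derivative $-y_i/2$, so $y_i=0$.

(c) Normalize $y$ to vanish at the parent. By (F), the three pair sums of the children vanish, so $y=0$.

(d) For $r_k\ne r_l$, the line through $p_k$ and $p_l$ contains $-p_i$, $-p_j$ and their midpoint. By (F), this midpoint is a negative multiple of $p_l$. So the line contains the origin.

(e) We use the exact equations. For $h\in\{k,k'\}$, they give $c_{lh}=(y_h+y_l)x_{hl}$ and $(y_h+y_i)/(r_h+r_i)=c_{il}/b_{il}$, and likewise for $j$. Hence $p_k,p_{k'},-p_i,-p_j$ are collinear when $r_k\neq r_{k'}$. After subtracting a multiple of $r$, we have $y_k=y_{k'}=t=-y_i=-y_j$ and $c_{il}=c_{jl}=0$. The equation for $\{l,i\}$ becomes
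$$y_l-t=(y_l+t)R_i,\qquad R_i=\frac{\sum_hx_{hl}\Sigma_{hi}}{\Sigma_{li}}=\sum_hx_{hl}^2\,\frac{r_l+r_i}{r_h+r_i}+O(|x|^4).$$
The same holds for $j$. Generically $R_i\ne R_j$, so $y_l=t=0$. □

### A.2 Flexible blocks

**Proposition 7.** *Rigid blocks have $\delta(\bar B)=1$, and flexible blocks have $\delta(\bar B)=2$.*

*Proof.* Counting equations and applying Lemma 5 gives $\delta(\bar B)=2$ for flexible blocks. Conversely, suppose $|B|\ge2$ and $\delta(\bar B)=2$. We determine the structure of $B$ and then count its open pairs.

By Lemmas 5 and 6, $G[\bar B]$ has no induced pattern (a) or (e). Any induced pattern (b), (c) or (d) contains two sinks.

*Node types.* Suppose $m\to w\to l$ lies in $B$. By (d), $l$ is the only child of $w$. For each child $i$ of $l$, pattern (a) forces the chord $m\to i$. If $i$ had a child $j$, the same reasoning would force $w\to j$, which is impossible. So $l$ is a terminal. Since every two-edge directed path in $B$ ends at a terminal, $m$ is a source. By (c), each child $j\ne w$ of $m$ is a sink, and by (b) it is a child of $l$. Thus the children of $m$ are exactly $w$ and the children of $l$. Call $w$ a *relay* and $m$ a *feeder*.

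Every other nonterminal is a source whose children in $B$ are terminals. By (c), it is of one of two kinds:

- a *connector*, with exactly two children, both terminals;
- a *private source*, with one terminal child and possibly some sink children.

Let $\Gamma$ be the simple graph on the terminals that joins those sharing a connector. It is connected because $B$ is. By (b), neighbors in $\Gamma$ have the same children, so all terminals share one child set $I$. Call the sinks in $N(B)\setminus I$ *side sinks*. Their parents in $B$ are private sources. By triangle-freeness, no private source has a child in $I$.

If a side sink $j$ and a terminal $l$ have common parents $k$, then (3) gives
$$\Big(\Sigma_{lj}-\sum_kx_{kl}x_{kj}\Big)(y_l+y_j)=2\sum_kx_{kl}x_{kj}y_k.$$
Since $r$ solves this equation, it can be written as

$$y_j=-y_l+(r_j+r_l)\sum_k\omega_k\frac{y_k}{r_k},\qquad \omega_k\propto r_kx_{kl}x_{kj},\quad\sum_k\omega_k=1. \tag{7}$$

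*The case $|I|\ge2$.* By (e), each terminal has exactly one parent. So $B$ is an edge $k\to l$, a fork $l\leftarrow k\to l'$, or one relay with its feeders and terminal. In each case $B$ contains $|B|-2$ open pairs, and each sink forms exactly one open pair with $B$. Hence $B$ is flexible.

*The case $I=\{i\}$: the tree limit.* First assume that $\Gamma$ is a tree, and root it at any terminal $l_0$. The open pairs of $B\cup\{i\}$ are:

- $\{k,i\}$ for each connector, private source or relay $k$;
- $\{m,l\}$ for each feeder $m$ and its terminal $l$;
- the edges of $\Gamma$.

There are $|B|-1$ of them.

Take $x=tx^0$, with $x^0=1$ except as follows. Edges from feeders to $i$ get $0$. For each edge of $\Gamma$, one chosen connector gets $\varepsilon$ on its edge to the terminal farther from $l_0$, and any other connectors get $0$ there. Let $t\to0$ and then $\varepsilon\to0$. The rescaled rows become:

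- (P) for $k\to l\to i$, where $l$ is the terminal child of $k$ nearest to $l_0$;
- (P) for each feeder path $m\to w\to l$;
- (F) at each chosen connector.

For all positive rates, these conditions determine the other coordinates successively from $(y_{l_0},y_i)$. So the limit has full row rank, and generically $\mathcal V(B\cup\{i\})$ is a plane with coordinates $y_{l_0},y_i$.

For a private source $k$ of $l_0$, the limit gives

$$y_k\parallel y_{l_0}-\frac{r_{l_0}-r_k}{r_k+r_i}\,y_i, \tag{8}$$

and $r_k$ occurs in no other condition. Since $l_0$ was arbitrary, distinct private sources generically give nonproportional forms on this plane.

*$\Gamma$ has no cycle.* Otherwise, let $U$ consist of $i$, the terminals of a cycle, and one connector for each edge of the cycle. Remove one connector $k$, with children $l_0$ and $l'$, and apply the tree limit to the rest. Fix a limiting solution $y$ that is not proportional to $r$.

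Restore $k$, with $x^0=1$ toward $l_0$ and $x^0=\varepsilon$ toward $l'$. Its two conditions place $p_k$ on the line through $p_{l_0}$ and $-p_i$, and on the line $\mathbb R(p_{l_0}+p_{l'})$. The first line misses the origin, so the lines share at most one point. For generic $r_k$, that point does not have abscissa $r_k$. Thus $\delta(U)=1$, contradicting Lemma 5.

*The parents of a side sink share their terminal.* Suppose a side sink $j$ has parents $k,k'$ with different terminal children. Let $U$ be $B\cup\{i,j\}$ with the other parents of $j$ removed. Equation (7) gives two expressions for $y_j$ on the plane $\mathcal V(U\setminus\{j\})$. As functions of $r_j$, their slopes are the distinct forms $y_k/r_k$ and $y_{k'}/r_{k'}$. For generic $r_j$, equating them is a nontrivial condition. Again $\delta(U)=1$, a contradiction.

Each side sink therefore adds exactly one open pair. The total is $|\bar B|-2$, so $B$ is flexible. □

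For flexible $B$, define its *core* $C_B$ to be $B$ together with its anchor, if it has one. Put $Z_B=\mathcal V(C_B)$, and let $\widetilde L_B$ be the space of linear forms on $Z_B$.

**Lemma 8 (Rows of a flexible block).** *For a flexible block $B$, the following hold generically.*

1. *$Z_B$ is a plane. The space $\mathcal V(\bar B)$ is obtained from it by one link row for each sink $j\in\bar B\setminus C_B$. That row expresses $y_j$ as a form in $\widetilde L_B$.*
2. *If $j$ has a single parent $u$ in $B$, its row lies in $\langle y_j+y_l,\eta_u\rangle$. The terminal $l$ and the form $\eta_u\in\widetilde L_B$ depend only on $u$ and the core covariance. On $\mathcal V(\bar B)$, the form $\eta_u$ is not proportional to $y_l$, to $\eta_{u'}$ for $u'\ne u$, or to any sink coordinate. If $B$ is anchored at $i$, then $y_l,y_i$ is a basis of $\widetilde L_B$, and $\eta_u\parallel y_l-\gamma_uy_i$ with $\gamma_u$ nonconstant in $r_u$.*
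3. *Suppose $j$ has several parents in $B$. For fixed rates and core, its row is a linear function of the weights from $B$ to $j$. This function maps onto $(\langle y_j\rangle+\widetilde L_B)\cap r^\perp$.*
4. *If sinks $i,j$ have a common ancestor in $B$, their covariance $\Sigma^B_{ij}$ in $G[\bar B]$ has nonzero derivative on $\mathcal V(\bar B)$.*
5. *$Z_B$ contains a vector supported on $B$ whose coordinates have nonzero sum.*

*Proof.* (1) For anchored blocks, the tree limit gives $\dim Z_B=2$. For the three unanchored types, the $|B|-2$ conditions (P) or (F) are independent.

A noncore sink $j$ with $s$ parents in $B$ contributes $s+1$ equations. Eliminating the $s$ unknowns $c_{ju}$ uses only core covariances and leaves one row. This row is linear in $(\Sigma_{uj})_{u\in B}$, and hence, by (2), in the weights into $j$. It involves $y_j$, since otherwise $e_j\in\mathcal V(\bar B)$, contrary to Lemma 5.

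(3) The target space is a plane, so two weight choices giving different expressions for $y_j$ suffice. For side sinks, use (7) with two different private sources. Otherwise, support the covariances $x_{uj}$ on one parent at a time and pass to weak coupling.

- For a fork, $-p_j$ lies on the line through $p_k,p_l$ or on the line through $p_k,p_{l'}$. For the solution $y_k=0$, $y_l=-y_{l'}=1$, their slopes are $1/(r_l-r_k)$ and $-1/(r_{l'}-r_k)$.
- For a relay $w$ with feeder $m$, $-p_j$ lies on the line through $p_w,p_l$ or on $p_w+\mathbb Rp_m$. For the solution with $y_w=y_l=1$, their slopes are $0$ and $y_m/r_m$, where $y_m=2(r_m+r_l)/(r_w+r_l)-1$.

In both cases the slopes generically differ, so the values of $y_j$ differ for generic $r_j$.

(2) If $j$ is a side sink, (7) gives $\eta_u=y_u$. The only other case is the block $k\to l$ with $u=l$ and $|I|\ge2$. There (3) gives
$$\Big(\frac{x_{kl}\Sigma_{lj}}{\Sigma_{kj}}-1\Big)(y_j+y_l)=\eta_l:=y_k-y_l+x_{kl}^2(y_k+y_l).$$
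In this block, $y_l$, $y_k$ and $\eta_l$ are pairwise nonproportional. For anchored blocks, the claims about $y_l$, $\eta_{u'}$, the anchor and $\gamma_u$ follow from (8).

Finally, the form $y_{j'}$ of a noncore sink can be made to change direction while the core stays fixed. With several parents, this follows from (3). With a single parent $u'$ and associated terminal $l'$, the form is $-y_{l'}+(r_{j'}+r_{l'})\eta_{u'}/\eta_{u'}(r)$, whose direction varies with $r_{j'}$. So it is generically not proportional to $\eta_u$.

(4) The two sinks lie in an induced pattern (d), (b) or (c), according as two, one or none of them belong to $I$. The proof of Lemma 5 applies with the pair $\{i,j\}$ also retained. By Lemma 6, retaining it lowers the dimension to one.

(5) For unanchored blocks, take $r|_B$. For anchored blocks, the tree limit at $r=\mathbf1$ has the solution that equals $1$ on $B$ and $0$ at the anchor. The claim then holds nearby, and hence generically. □

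### A.3 Products of edge covariances

A simple block $\{k\}$ enters the row of a pair $\{i,j\}$ through the product $x_{ki}x_{kj}$. These products are algebraically dependent. The next lemma shows that the dependence costs no rank.

**Lemma 9.** *Let $J$ be a set of distinct pairs, each with a nonempty finite index set $P(e)$. Let $s_e$ and $a_k$ be nonzero forms on a real space $Y$. Suppose that, for every nonempty $F\subseteq J$,*
$$|F|<\dim\langle s_e,a_k:e\in F,\ k\in P(e)\rangle.$$
*Then, for generic $\theta\in Y$ and generic $x$, the following forms are linearly independent:*

$$\sum_{k\in P(e)}x_{ki}x_{kj}\Big(a_k-\frac{a_k(\theta)}{s_e(\theta)}s_e\Big),\qquad e=\{i,j\}\in J. \tag{9}$$

*Proof.* Introduce free scalars $\Delta_e$ and put $R_e=\sum_kx_{ki}x_{kj}a_k-\Delta_es_e$. Fix $e_0\in J$. Consider the sets $\{s_e\}\cup\{a_k:k\in P(e)\}$ for $e\ne e_0$, together with the two sets $\{s_{e_0}\}$ and $\{a_k:k\in P(e_0)\}$. The hypothesis gives Rado's condition, so these sets have independent representatives.

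If $e\ne e_0$ is represented by $s_e$, set $\Delta_e=1$. If $e=\{i,j\}$ has a representative $a_k$, set $x_{ki}=x_{kj}=1$. Set all other scalars to zero. Each $k$ is used at most once, so each $R_e$ equals its representative up to sign. Hence $s_{e_0}$ and all the $R_e$ are independent at this point, and therefore for generic $(x,\Delta)$.

Choose $(x,\Delta)$ so that this holds for every $e_0$. The common kernel of the $R_e$ then lies in none of the hyperplanes $s_e=0$. Pick $\theta$ in that kernel with all $s_e(\theta)\ne0$. Solving $R_e(\theta)=0$ for $\Delta_e$ shows that $R_e$ is the form (9). These forms are thus independent at one point $(\theta,x)$, and hence generically. □

### A.4 The rank formula

Fix a generic parameter $(r,b)$. For simple and rigid blocks, put $C_B=B$ and $Z_B=\mathbb Rr|_B$, with dual space $\widetilde L_B$. Let
$$Z=\{y\in\mathbb R^n:\ y|_{C_B}\in Z_B\text{ for all }B\}.$$
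Then $\dim Z=\nu(G)$. Inside $Z$, the space $\mathcal V$ is cut out by one row for each element of $\mathcal E$.

*Link rows.* For flexible blocks, these are given by Lemma 8. For a rigid block, Proposition 7 gives the row $y_j/r_j-y_u/r_u$, with any $u\in B$.

*Pair rows.* Grouping (2) by blocks gives $\Sigma_{ij}=\sum_B\Sigma^B_{ij}$. A simple block $\{k\}$ contributes $x_{ki}x_{kj}\{1+2r_k/(r_i+r_j)\}$. By scale invariance, rigid blocks contribute zero derivative on the kernel of the links. So the pair row can be taken to be

$$\sum_{\{k\}\text{ simple}}x_{ki}x_{kj}\Big(y_k-r_k\frac{y_i+y_j}{r_i+r_j}\Big)+\sum_{B\text{ flexible}}\lambda_{B,ij}\,\mu_B. \tag{10}$$

Both sums run over blocks containing a common ancestor of $i$ and $j$. The form $\mu_B$ spans $\widetilde L_B\cap r^\perp$, and $\lambda_{B,ij}\ne0$ by Lemma 8(4).

Define spaces $\widetilde W_e$ of forms on $Z$ as in Section 4.1, with $y_j$ for $d_j$ and $\widetilde L_B$ for $L_B$. For a single-parent flexible link, use $\langle y_j+y_l,\eta_u\rangle$. Each row then lies in $\widetilde W_e\cap r^\perp$.

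For Appendix A.5, we also allow an extra element $*$. Fix a node $k_*$, write $\tau(y)=\sum_uy_u$, and put $\widetilde W_*=\langle\tau,y_{k_*}\rangle$. Its row is $\phi=\tau-(T/r_{k_*})y_{k_*}$.

**Proposition 10.** *With or without $*$, the generic rank of these rows equals the minimum $\widetilde\rho$ in (5) formed from the spaces $\widetilde W_e$.*

*Proof.* Each $\widetilde W_e$ contains a form that is nonzero at $r$. So the rows of a nonempty set $F$ have rank at most $\dim\widetilde W(F)-1$. This proves the upper bound.

The rank is constant near a generic parameter. It therefore suffices to find nearby parameters at which it is at least $\widetilde\rho$. If $*$ is present, treat it as a link.

*Step 1: realize the links.* Move the rates to a nearby generic $\theta\in Z$, adjusting the core weights so that core covariances stay fixed. This leaves $Z$ and all $\widetilde W_e$ unchanged. By Lovász's theorem, generic forms from the spaces $\widetilde W_e\cap\theta^\perp$ have rank $\widetilde\rho$.

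If a link has $\dim\widetilde W_e\le2$, its actual row spans $\widetilde W_e\cap\theta^\perp$. The other links can be made generic by small, separate changes of weights, by Lemma 8(3). So rank $\widetilde\rho$ is attained by the actual link rows together with freely chosen pair forms.

*Step 2: select one term per pair.* If the links vanish on $y$, and so does $\mu_B$ when $B$ is flexible, then $y|_{\bar B}\parallel\theta|_{\bar B}$ for the nonsimple block $B$. Hence, modulo the links, $\widetilde W_{ij}\cap\theta^\perp$ is spanned by the individual terms of (10).

Minors are multilinear in the rows. So we can choose a set $J$ of pairs, and one term for each, that are independent modulo the links and bring the total rank to $\widetilde\rho$. Let $J_1$ contain the pairs given a simple-block term, and let $J_2$ contain those given some $\mu_B$. The blocks used by $J_2$ are distinct.

*Step 3: restore the simple sums.* Let $Y\subseteq Z$ be the common kernel of the links and the chosen forms $\mu_B$. The terms chosen for $J_1$ are independent on $Y$ and vanish at $\theta\in Y$. The forms $s_{ij}=y_i+y_j$ and $a_k=y_k$ are positive at $\theta$. So the hypothesis of Lemma 9 holds for $J_1$ on $Y$.

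Move $\theta$ to a nearby generic point of $Y$, keeping all covariances fixed except those of sink pairs. This is possible because $Y$ satisfies the links. Up to scaling, the link rows and the chosen $\mu_B$ do not change, so neither does $Y$. Next perturb the edge covariances of the simple blocks. By Lemma 9, the first sums in (10), for pairs in $J_1$, are now independent on $Y$.

*Step 4: restore the flexible sums.* For each flexible $B$ and each $j\in N(B)$, multiply all weights from $B$ to $j$ by a factor $w_{Bj}\ne0$. This preserves $\mathcal V(\bar B)$ and multiplies $\lambda_{B,ij}$ by $w_{Bi}w_{Bj}$. Holding the link rows fixed, we obtain a matrix that is polynomial in $w$.

Evaluate this matrix with $w_{Bi}=w_{Bj}=t$ whenever $B$ was chosen for $\{i,j\}\in J_2$, and with all other factors zero. The rows of $J_1$ reduce to their simple sums. The rows of $J_2$, divided by $t^2$, tend to nonzero multiples of the chosen $\mu_B$ as $t\to\infty$. So the polynomial matrix has rank at least $\widetilde\rho$ at some point. It then has that rank at generic $w$ near $\mathbf1$, where the parameter is admissible. □

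*Proof of Theorem 1.* By (4) and Proposition 10, formula (6) follows if $\dim\widetilde W(F)=\dim W(F)$ for every $F\subseteq\mathcal E$.

Fix $F$. Identify $d_j$ with $y_j$ and $L_B$ with $\widetilde L_B$. For a flexible block $B$ involved in $F$, there are two cases.

- $F$ contains a pair involving $B$, a link of $B$ with several parents, or two links of $B$ with different single parents. Then both spans contain $L_B$, by Lemma 8(2). Each link of $B$ contributes just $d_j$ in addition, whatever the identification.
- All elements of $F$ involving $B$ are links with the same single parent $u$. Choose $z_B=y_l$. If $B$ is unanchored, choose $z'_B$ so that $\eta_u=z_B-\pi_uz'_B$, and the generators agree. If $B$ is anchored, they differ only in that $z_B-\gamma_ud_i$ replaces $z_B-\pi_ud_i$.

Both spans are now generated by forms with at most two terms. View the two-term forms as edges on the variables. A kernel vector is determined on each component by one value, so the rank depends on the coefficients only through which cycles have ratio product $1$.

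Consider a cycle that uses at least one of the differing generators. With the primes, its product is not $1$, by unique factorization. With the $\gamma_u$, its product is generically not $1$: each block supplies at most one such generator, and varying $r_u$ changes only that factor. All other cycles have the same products in both systems. So the ranks agree.

For the algorithm, call $K\subseteq\mathcal E$ independent if $|F|<\dim W(F)$ for all nonempty $F\subseteq K$. The function $\dim W(F)-1$ is monotone, submodular, and nonnegative on nonempty sets. These sets therefore form a matroid of rank (5) (Edmonds, 1970). By Rado's theorem, $K$ is independent exactly when its generating sets have independent representatives after any one of them is duplicated. This is a linear matroid intersection problem over $\mathbb Q$, solvable in polynomial time. The greedy algorithm then computes $\rho(G)$. □

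### A.5 A fixed response horizon

*Proof of Theorem 2.* The case $D(G)=0$ follows from Theorem 1. For the other case, put $\mathcal V_0=\mathcal V\cap\ker\tau$, the tangent space of $\mathcal F_G(\Sigma,T)$.

Vanishing of the derivative of $g_{k\to i}(H)$ on $\mathcal V_0$ is expressed by analytic minors. If they are not all identically zero, the response is generically not identified. Suppose instead that they vanish identically. We show that $\mathcal V_0=0$, so that $D(G)=0$.

*One edge is fixed.* Scaling $(r,b)$ preserves $\mathcal V_0$ and rescales the horizon. So the derivative vanishes at every horizon $t>0$. For distinct rates, $g_{k\to i}(t)=\sum_uC_ue^{-r_ut}$. Generically $C_u\ne0$ for each $u$ on a directed path from $k$ to $i$, as one sees by setting the other edges to zero. The coefficient of $te^{-r_ut}$ in the derivative then gives $y_u=0$ on $\mathcal V_0$.

In particular, $y_k=y_v=0$ on $\mathcal V_0$ for some edge $k\to v$. Take $k_*=k$. Then $\phi$ vanishes on $\mathcal V=\mathcal V_0\oplus\mathbb Rr$. It follows that $G$ is connected. Otherwise, the restriction of $r$ to a component avoiding $k$ would lie in $\mathcal V$ with $\phi\ne0$.

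*Every block is constrained.* Adding $*$ does not change the rank, so by Proposition 10 it does not change the minimum. Take an optimal partition of $\mathcal E\cup\{*\}$. Deleting $*$ cannot lower its value. Hence $*$ lies in a part $F\cup\{*\}$ other than $F_0$. Moreover, either $\widetilde W_*\subseteq\widetilde W(F)$, or $F$ is empty and $\dim\widetilde W_*=1$. In both cases,

$$\tau\in\widetilde W(F)+\langle y_k\rangle. \tag{11}$$

The upper bound in Proposition 10 is attained, so the rows of this part span $\widetilde W(F\cup\{*\})\cap r^\perp$. Together with $\tau$, they span $\widetilde W(F\cup\{*\})$. Therefore $\widetilde W(F)$ vanishes on $\mathcal V_0$.

Let $B$ be a block not containing $k$. Some vector of $Z$ supported on $B$ has $\tau\ne0$: use Lemma 8(5) if $B$ is flexible, and $r|_B$ otherwise. By (11), $F$ contains an element involving $B$. Hence either all of $\widetilde L_B$, or some $\eta_u\in\widetilde L_B$, vanishes on $\mathcal V_0$. For the block containing $k$, all of $\widetilde L_B$ vanishes on $\mathcal V_0$. This is immediate if that block is simple, and otherwise follows from Lemma 5.

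*Propagation.* Call a sink *fixed* if its coordinate vanishes on $\mathcal V_0$. There is a fixed sink: $v$ if $\{k\}$ is a simple block, and otherwise any sink adjacent to the block of $k$.

Let $j$ be fixed. For each nonsimple block $B$ adjacent to $j$, all of $\widetilde L_B$ vanishes on $\mathcal V_0$, because $\eta_u$ and $y_j$ are independent by Lemma 8(2). All sinks of $B$ are then fixed. If instead $j'$ shares a simple parent with $j$, the row (10) reduces on $\mathcal V_0$ to a nonzero multiple of $y_{j'}$. So $j'$ is fixed too. By connectivity, all sinks and all blocks vanish on $\mathcal V_0$. □

### A.6 The three families

*Proof of Corollary 3.* (1) All blocks are simple. The forms $d_i+d_j$ for $\{i,j\}\in F$ have rank $v(F)-\beta(F)$, and each root involved adds one variable.

(2) Let $L=2$. The partitions with a single part give $\rho\le\min\{\binom{n_2}2,\ n_1+n_2-1\}$, which settles $n_2\le2$. For $n_2\ge3$, choose $n_2$ pairs whose forms $d_i+d_j$ are independent, and add as many further pairs as possible, up to $n_1-1$. Every nonempty subset $F$ satisfies $|F|<\dim W(F)$, so the bound is attained. Thus $D=0$ exactly when $\binom{n_2}{2}\ge n_1+n_2-1$.

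For $L\ge3$ there is a single block. If $L\ge4$, it is rigid by pattern (a). If $L=3$, its number of open pairs exceeds $|\bar B|-2$ by
$$(n_1-1)(n_3-1)+\binom{n_2-1}2.$$
A rigid block gives $D=0$. A flexible block gives $D=1$ if $n_3=1$, and $D=0$ otherwise, by Lemma 8(4).

(3) Blocks and sinks form a tree, and each sink pair has common ancestors in at most one block. So $\mathcal V$ is obtained by gluing the solution spaces of the graphs $G[\bar B]$ along single coordinates, and $D$ is additive over blocks. A simple block contributes $1$ if it has at most two children, and $0$ otherwise. A rigid block contributes $0$. A flexible block has no connector or relay, since either would create an undirected cycle. By Lemma 8(4), it contributes $1$ if it has a single sink, and $0$ otherwise. □

## B Proof of Theorem 4

**Normal form.** Introduce auxiliary unknowns, each determined by earlier ones, to rewrite $M(t)\xi=0$ with two kinds of equation:

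- *sum equations*, in which a sum of at most three unknowns is zero;
- *product equations*, of the form $\xi+t_p\xi'=0$.

Integer coefficients are built by copying and doubling. The size stays polynomial, and the solution dimension is unchanged.

Color the unknowns with $1,2,3$. The two equations $\xi+\xi'=0$ and $\xi'+\xi''=0$ copy an unknown into any desired color. So we may assume that the unknowns in each equation have distinct colors, that product equations have colors $1,2$ in this order, and that all three colors occur.

**The graph.** Take four middle nodes $0,1,2,3$. A sink *carries* $k$ if it is a child of $k$. We also declare which middle nodes each sink *reads*. The working sinks are as follows.

| Sink | Carries | Reads |
|---|---|---|
| one for each unknown | $0$ | its color |
| one for each equation | the colors of its unknowns | $0$ |
| $\sigma$ | none | $1,2,3$ |
| $\sigma_p$, for each $t_p$ | none | $1,2$ |

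Declare each equation *active* with each of its unknowns. Also declare a sum equation active with $\sigma$, and a product equation for $t_p$ active with $\sigma_p$. Now add three kinds of source.

1. Whenever $j$ reads $k$, add a *reading source*. Its children are $k$, $j$, all children of $k$, and two new sinks. The pair of new sinks is active.
2. Add a reference sink $o$. For each other sink $j$ created so far, add a sink $j^*$ and a *pinning source* with children $j,j^*,o$. All three pairs among these sinks are active.
3. Let $\mathcal D$ consist of all inactive sink pairs and all edges from middle nodes to sinks. For each $e\in\mathcal D$, add a *free source* whose children are the two nodes of $e$ and their children.

No active pair carries a common middle node. Hence every pair of children of a free source belongs to $\mathcal D$.

**Eliminating source edges.** Let $X$ be the covariance matrix between nonsources and sources. Let $S$ be the covariance of the nonsources minus $XX^\top$. Let $\Lambda$ be the negative drift on the nonsources, with entries $y_v$ and $-c_{jk}$.

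The equations between sources $h$ and nonsources give the source weights as $\Lambda X+X\operatorname{diag}(y_h)$. Each source's child set is closed under taking children, so this matrix has the required support. For the same reason, the allowed entries of $X$ can replace the source weights as free parameters. The remaining equations are

$$(\Lambda S+S\Lambda^\top)_{uv}=2\sum_hy_hX_{uh}X_{vh}\qquad(u\ne v). \tag{12}$$

Free sources occur only in the equations indexed by $\mathcal D$. Their coefficient matrix is square. It equals twice the identity when each free column of $X$ is the indicator of its defining pair, so it is generically invertible. These equations just determine the rates of the free sources, and we discard them.

The true parameters also satisfy (12). No source has two middle children, so $S_{kl}=0$ for distinct middle nodes. If a sink $j$ does not carry $k$, it follows that
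$$S_{kj}=\frac{2\sum_hr_hX_{kh}X_{jh}}{r_k+r_j}.$$
For working sinks $j$, this vanishes unless $j$ reads $k$, and the nonzero values are algebraically independent. It also vanishes for $o$ and for all $j^*$.

**Pinning the rates.** By (4), it suffices to compute the dimension of the solutions with $y_o=0$. The three equations of a pinning source are those of pattern (c), so they force $y=0$ on that source and its children. Thus all sinks have $y=0$. The active pair of new sinks then forces $y=0$ on each reading source. Next, the equation for $\{k,j\}$, with $j$ reading $k$, gives $y_k=0$.

All remaining equations now hold, except those for active pairs of working sinks:

$$\sum_{k\text{ carried by }i}c_{ik}S_{kj}+\sum_{l\text{ carried by }j}c_{jl}S_{li}=0. \tag{13}$$

**Recovering the symbolic system.** For an unknown $j$ of color $k$, put $\xi_j=c_{j0}S_{k\sigma}/S_{kj}$. If equation $i$ contains $j$, then (13) says $c_{ik}=-S_{0i}\xi_j/S_{k\sigma}$. This determines every $c_{ik}$.

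The pair $\{i,\sigma\}$ then imposes the sum equation $i$. The pair $\{i,\sigma_p\}$ imposes the product equation $i$, with
$$t_p=\frac{S_{2\sigma_p}S_{1\sigma}}{S_{1\sigma_p}S_{2\sigma}}.$$
These values are algebraically independent. So the generic solution dimension equals the corank of $M(t)$.

**The converse.** Given any DAG, introduce auxiliary unknowns $\zeta_{uv}$ for each unknown $\zeta$ among $(y,c)$. Impose $\zeta_{uu}=\zeta$ and recursion (2) on them, which forces $\zeta_{uv}=\zeta\Sigma_{uv}$. Equations (3) and $\sum_uy_u=0$ then have constant coefficients.

The whole system has polynomial size, and its coefficients are affine in $(r,b)$. It has full column rank over $\mathbb Q(r,b)$ exactly when the drift is generically identified. Add zero rows if there are fewer rows than columns, and then add columns of new indeterminates until the matrix is square. The result is nonsingular exactly in that case. □
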